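# A Sharp Consistency Threshold for ℓ₁-Regularized Modal Regression under Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized modal regression (RMR) replaces the squared loss of the Lasso by a bounded kernel criterion, in order to learn the conditional mode and resist outliers. We determine when its global maximizer succeeds. We consider an $s$-sparse linear model with standard Gaussian design, an unpenalized intercept and independent noise of finite variance, where $p/n\to\infty$ and $s\log(p/n)=o(n)$. For smooth skewed noise, RMR can be tuned to be consistent if and only if $\|w_*\|_1^2\log(p/n)/n\to0$. The condition is necessary even if an oracle selects the penalty level and the bandwidth after seeing the data. For coefficients of order one, it reads $s\ll\sqrt{n/\log(p/n)}$. When the ratio diverges and the bandwidth is bounded, every maximizer either becomes negligible relative to the signal or converges to the conditional *mean*. These results follow from a scalar variational characterization that holds simultaneously for all tunings. We also show that a lower bound on the kernel fit restores consistency for signals of any size.

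## 1 Introduction

Modal regression [7, 17] estimates the most likely output given the input. Its target differs from the conditional mean when the noise is skewed, and its criterion is bounded, which limits the contribution of any outlier. A learning framework based on the density of the residual at zero was developed in [3].

Wang et al. [15] asked whether modal regression can be designed by structural risk minimization and given statistical guarantees. They proposed Regularized Modal Regression (RMR), the global maximizer of a penalized kernel criterion, and studied its approximation ability, sparsity and robustness. For the $\ell_1$ penalty, their excess risk bound has order $(\log p/n)^{1/7}$, with a constant that depends on the true coefficient vector $w_*$. The same criterion includes the $\ell_1$-penalized versions of the exponential squared loss [16] and of Tukey's loss [12].

There are two main kinds of high-dimensional guarantees for such nonconvex estimators. Those in [8, 9] concern stationary points in a neighborhood of the truth or in a bounded ball. Those in [2] concern the global optimum, and for robust regression they assume $\|w_*\|_1^2\log(np)/n\to0$. The Lasso needs no restriction on the size of a sparse signal. This leaves two questions. *Is such a restriction necessary, even with the best possible tuning? What does RMR estimate when the restriction fails?*

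The answers come from two competing demands on the penalty level. Since the kernel is bounded, the penalty must be small for a large signal to be worth fitting. When $p\gg n$, a small penalty also makes it worthwhile to fit the noise with irrelevant variables. We show that these variables widen the kernel, so that a small nominal bandwidth no longer locates the mode.

Our analysis uses Gordon's comparison inequality [5] and a Gluskin-type inclusion for Gaussian polytopes [4]. One half of our characterization is a variant, uniform over the loss, of the Moreau envelope bound in [18] and the Wasserstein bound in [11]. Consistency of minimum $\ell_1$-norm interpolation for the mean is known [6, 14], and lower bounds for convex penalized least squares appear in [1]. Our contribution is the two-sided analysis of the global optimum of a bounded criterion, and the thresholds that follow from it.

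Under the Gaussian model of Section 2, the main results are as follows:

1) For smooth skewed noise, we find the necessary and sufficient condition for consistency of optimally tuned RMR, and the order of its limiting excess risk at the threshold (Theorem 3).

2) Far above the threshold and with bounded bandwidth, RMR jumps from mean regression to a negligible solution at an explicit penalty level. In the first phase, almost all selected variables are false (Theorems 4 and 5).

3) For the noise in 1), one additional constraint removes the threshold (Theorem 7).

A finite-sample form of the obstruction holds for every design of full row rank and every penalty considered in [15] (Theorem 6).

## 2 Regularized Modal Regression in High Dimension

### 2.1 Model and estimator

The samples are generated by
$$y_i=f^*(x_i)+\varepsilon_i,\qquad f^*(x)=b_*+w_*^Tx,\qquad i=1,\dots,n,$$
where $w_*\in\mathbb R^p$ has at most $s\ge1$ nonzero entries. Let $X$ be the $n\times p$ design matrix, $\phi_\sigma(u)=\sigma^{-1}\phi(u/\sigma)$, and $\mathcal R^\sigma_{\mathbf z}(f)=\frac1n\sum_i\phi_\sigma(y_i-f(x_i))$. For $\lambda,\sigma>0$, RMR returns $f_{\mathbf z}(x)=b_{\mathbf z}+w_{\mathbf z}^Tx$, where
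$$(b_{\mathbf z},w_{\mathbf z})\in\arg\max_{b,w}\Big\{\frac1n\sum_{i=1}^n\phi_\sigma(y_i-b-w^Tx_i)-\lambda\|w\|_1\Big\}.\tag{1}$$

**Assumption 1** *The function $\phi$ is an even, Lipschitz probability density with finite second moment. It is nonincreasing on $[0,\infty)$ and twice continuously differentiable near $0$, with $\phi''(0)<0$.*

This covers the Gaussian, Epanechnikov, biweight and triweight kernels. The last one corresponds to Tukey's loss.

**Assumption 2** *The $x_i$ are i.i.d. $N(0,I_p)$. The $\varepsilon_i$ are i.i.d., independent of the design, and have a fixed law with mean $\mu$ and variance $\nu^2\in(0,\infty)$. As $n\to\infty$, we have $p/n\to\infty$ and $s\log(p/n)/n\to0$.*

In this model the mean and the mode differ through the intercept. The results apply equally to an unpenalized group effect. Indeed, if $y_i=b_*a_i+w_*^Tx_i+a_i\varepsilon_i$ with fixed $a_i\in\{\pm1\}$, then multiplying sample $i$ by $a_i$ gives the model above.

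### 2.2 The effective criterion

Define
$$\theta=\sqrt{2\log(p/n)},\qquad N(w)=\frac{\theta\|w\|_1}{\sqrt n},\qquad \beta_n=N(w_*),\qquad \alpha=\frac{\theta}{\lambda\sqrt n},\qquad g=\alpha\phi_\sigma .$$
Multiplying the objective in (1) by $\alpha$ gives
$$J(b,w)=\frac1n\sum_{i=1}^n g(y_i-b-w^Tx_i)-N(w).$$
The error of a pair $(b,w)$ is described by
$$t=b-b_*,\qquad d=\|w-w_*\|_2 .$$
Let $G\sim N(0,1)$ be independent of $\varepsilon$, and set
$$V(t,d)=\sup_U\Big\{E\,g(\varepsilon-t-dG-U)-\sqrt{EU^2}\Big\},\qquad V^*=\sup_tV(t,0).$$
The supremum is over square-integrable random variables $U$, which may depend on $(\varepsilon,G)$. Such a variable represents the noise absorbed by irrelevant covariates, and $\sqrt{EU^2}$ is its cost in the penalty.

**Theorem 1** *Under Assumptions 1–2, there are numbers $\eta_n\to0$ such that the following holds with probability tending to one. For all $\lambda,\sigma>0$, every maximizer of (1) satisfies*
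$$\max\{0,\;V^*-\beta_n-\eta_n\}\ \le\ J(b_{\mathbf z},w_{\mathbf z})\ \le\ V(t,d)-\beta_n+\eta_n(1+d).\tag{2}$$

Thus a solution with bounded error nearly maximizes $V$, and it can exist only if $V^*\ge\beta_n-o(1)$.

## 3 Learning Theory Analysis

We now examine the three properties considered in [15]. All limits below are in probability, uniformly over the maximizers and over the stated ranges of $(\lambda,\sigma)$. Hence they allow data-dependent tuning. The proofs are given in the supplementary material.

### 3.1 Approximation ability analysis

We begin with the usual scaling of the penalty.

**Theorem 2** *Let Assumptions 1–2 hold, fix $\alpha,\sigma>0$, and take $\lambda=\theta/(\alpha\sqrt n)$.*

*(i) If $\limsup\beta_n<V^*$, then $d\to0$, and the distance from $t$ to $\arg\max V(\cdot,0)$ tends to zero.*

*(ii) If $\liminf\beta_n>V^*$, then $d\to\infty$ and $\|w_{\mathbf z}\|_1/\|w_*\|_1\to0$.*

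To study estimation of the mode over all tunings, we need noise whose mode differs from its mean.

**Assumption 3** *The noise has a bounded density $\rho$ with three bounded continuous derivatives and a unique global maximum at $0$, where $\rho''(0)<0$. It is skewed in the sense that $\rho'''(0)>0$ and $\rho(a)>\rho(-a)$ for all $a>0$.*

The Gumbel and log-normal laws, centered at their modes, satisfy this assumption. Left-skewed noise is handled by reflection. As in [3, 15], the modal risk $\mathcal R(f)$ is the density of $Y-f(X)$ at zero for a new sample. Here it equals $E\rho(t+dG)$. Assumption 3 gives $\rho(0)-\rho(x)\asymp\min\{x^2,1\}$, and therefore
$$\mathcal R(f^*)-\mathcal R(f)\asymp\min\{t^2+d^2,1\}.\tag{3}$$
Let $\mathcal E_n$ be the infimum of $\mathcal R(f^*)-\mathcal R(f_{\mathbf z})$ over all $\lambda,\sigma>0$ and all maximizers of (1).

**Theorem 3** *Let Assumptions 1–3 hold and let $\beta_n\to\beta\in[0,\infty]$. There are constants $c,C>0$, depending only on $\phi$ and $\rho$, such that if $\beta>0$, then with probability tending to one*
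$$c\min\{\beta,1\}^{8/3}\le\mathcal E_n\le C\min\{\beta,1\}^{8/3}.$$
*If $\beta=0$, some deterministic tuning makes every maximizer consistent. Consequently, under Assumptions 1–3, a consistent tuning exists if and only if*
$$\frac{\|w_*\|_1^2\log(p/n)}{n}\to0 .$$

For $p\ge n^{1+\delta}$ with fixed $\delta>0$, this is the same condition as the one assumed in [2]. Since $\beta_n=o(\|w_*\|_2)$, the threshold is reached only when the signal-to-noise ratio diverges. With coefficients of order one, this happens at $s\asymp\sqrt{n/\log(p/n)}$. Thus strengthening the signal can destroy consistency.

Far above the threshold, we can identify the estimator. This requires neither smoothness nor skewness of the noise.

**Theorem 4** *Let Assumptions 1–2 hold with $\beta_n\to\infty$, and fix $\bar\sigma<\infty$. Uniformly over $\lambda>0$ and $\sigma\le\bar\sigma$,*
$$\min\Big\{|b_{\mathbf z}-b_*-\mu|+\|w_{\mathbf z}-w_*\|_2,\ \ \frac{\|w_{\mathbf z}\|_1}{\|w_*\|_1}\Big\}\to0 .$$
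*Put $\lambda_c=\phi(0)/(\sigma\|w_*\|_1)$ and fix $\delta\in(0,1)$. The first term tends to zero for $\lambda\le(1-\delta)\lambda_c$, and the second for $\lambda\ge(1+\delta)\lambda_c$.*

In the first phase, $f_{\mathbf z}$ converges to $E(Y\mid X)=f^*+\mu$, however small the bandwidth is.

### 3.2 Sparsity analysis

Let $k_{\mathbf z}$ be the number of indices $j$ with $w_{\mathbf zj}\ne0$ and $w_{*j}=0$.

**Theorem 5** *Under the conditions of Theorem 4, uniformly over $\lambda>0$, $\sigma\le\bar\sigma$ and maximizers with $\|w_{\mathbf z}\|_1\ge\delta\|w_*\|_1$,*
$$k_{\mathbf z}\log(p/n)/n\to\infty .$$
*In particular, the proportion of false variables among the selected ones tends to one.*

### 3.3 Robustness analysis

Theorem 4 applies to noise contaminated by a fixed fraction of outliers at any fixed location. A solution that retains the signal then follows the contaminated mean, so its asymptotic bias is unbounded as that location varies.

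A version of this effect holds for general designs. Let $\|w\|=(\sum_j\tau_j|w_j|^q)^{1/q}$ with $\tau_j>0$ and $q\in[1,2]$, and replace the penalty in (1) by $\lambda\|w\|^q$, as in [15]. If $X$ has rank $n$, let $\vartheta>0$ be the largest number such that every $u\in\mathbb R^n$ equals $Xv$ for some $v$ with $\|v\|\le\|u\|_2/\vartheta$. Choose $a_\phi>0$ with $\phi(a_\phi)=\phi(0)/2$.

**Theorem 6** *Let Assumption 1 hold and let $X$ have rank $n$. For any responses, any $\lambda,\sigma,M>0$ and any maximizer with $w_{\mathbf z}\neq0$,*
$$\#\{i:\ a_\phi\sigma<|y_i-f_{\mathbf z}(x_i)|\le M\}\le\Big(\frac{6nM}{\vartheta\|w_{\mathbf z}\|}\Big)^2 .$$
*In particular, suppose that $y_1=f^*(x_1)+M$ with $M=\vartheta\|w_*\|/(25n)>0$. Then every maximizer satisfies*
$$\|w_{\mathbf z}\|<\|w_*\|/2\qquad\text{or}\qquad|f_{\mathbf z}(x_1)-f^*(x_1)|\ge M-a_\phi\sigma .$$

For a fixed design and bandwidth, one outlier can therefore force an error proportional to the signal, for every $\lambda$. The breakdown point used in [15] does not detect this, because $\|w_{\mathbf z}\|^q\le\phi(0)/(\lambda\sigma)$ on every data set.

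### 3.4 Removing the threshold

It is enough to exclude solutions that fit almost none of the data.

**Theorem 7** *Let Assumptions 1–3 hold and fix $\kappa\in(0,\rho(0))$. Add the constraint $\mathcal R^\sigma_{\mathbf z}(f)\ge\kappa$ to (1). There are constants $c_0,C>0$, depending only on $\phi$ and $\rho$, with the following property. For each sufficiently small fixed $\sigma$ and $\lambda=\theta/(c_0\sqrt{n\sigma^3})$, with probability tending to one, every constrained maximizer has excess risk at most $C\sigma^4$ and is a local maximizer of the unconstrained objective. This holds uniformly over $s$-sparse $w_*$. Letting $\sigma\to0$ sufficiently slowly gives consistency with no restriction on $\|w_*\|_1$.*

Above the threshold, the objective thus has a consistent local maximizer, although no tuning gives a consistent global one.

## 4 Conclusion

For Gaussian design with $p/n\to\infty$ and smooth skewed noise of finite variance, we found the exact condition under which $\ell_1$-regularized modal regression can learn the mode. Far above this threshold and with bounded bandwidth, its global solution either loses the signal or performs mean regression. A constraint on the fit removes the threshold. We have not determined convergence rates when $\beta_n\to0$, or sharp thresholds for correlated designs and adaptive or folded-concave penalties.

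# Supplementary Material

For $u\in\mathbb R^n$, write $\|u\|_n=\|u\|_2/\sqrt n$, $\bar u$ for the average of its entries, and $P_u$ for their empirical law. The noise vector is $\boldsymbol\varepsilon$. Let $W$ be the quadratic Wasserstein distance and $Q_{t,d}$ the law of $\varepsilon-t-dG$. For a pair $(b,w)$, let $r$ be its residual vector, and put
$$A=N(w)-\beta_n,\qquad H=g(0).$$

## A Proof of Theorem 1

Call an instance *$\eta$-regular* if both of the following hold:

* **(R1)** Every $u\in\mathbb R^n$ equals $Xv$ for some $v$ with $N(v)\le(1+\eta)\|u\|_n$.
* **(R2)** Every $(b,w)$ satisfies $W(P_r,Q_{t,d})\le A+\eta(1+d)$.

Neither property involves the kernel or the tuning. We use the following form of Gordon's inequality [5, 10, 13].

**Lemma 1** *Let $(v,z)$ range over a compact subset of $\mathbb R^p\times\mathbb R^n$, let $a$ range over a compact subset of $\mathbb R^n$, and let $\psi$ be continuous. If $X$, $\xi\in\mathbb R^n$ and $\zeta\in\mathbb R^p$ have independent standard normal entries, then for every $c\in\mathbb R$,*
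$$P\Big(\min_{v,z}\max_a\{a^TXv+\psi(v,z,a)\}\le c\Big)\le2P\Big(\min_{v,z}\max_a\{\|v\|_2\,\xi^Ta+\|a\|_2\,\zeta^Tv+\psi(v,z,a)\}\le c\Big).$$

**Proposition 1** *Under Assumption 2, there are $\eta_n\to0$ such that, with probability tending to one, the instance is $\eta_n$-regular for every $b_*$ and every $s$-sparse $w_*$.*

**Proof:** *(R1).* Choose $n$ disjoint blocks $B_1,\dots,B_n$ of $\lfloor p/n\rfloor$ columns each, and define the seminorm
$$F(a)=\frac1n\sum_{k=1}^n\max_{j\in B_k}|(X^Ta)_j|\le\|X^Ta\|_\infty .$$
For a unit vector $a$, this is an $n^{-1/2}$-Lipschitz function of the standard Gaussian vector $X^Ta$. Its mean is $m=(1+o(1))\theta$. Hence
$$P(|F(a)-m|>\delta m)\le2e^{-n\delta^2m^2/2}.$$
Take $\delta=\theta^{-1/2}$ and a $\delta$-net of the unit sphere with at most $(3/\delta)^n$ points. Since $\theta\to\infty$, with probability tending to one we have $|F-m|\le\delta m$ on the net. On the whole sphere, it follows that
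$$\sup F\le\frac{(1+\delta)m}{1-\delta},\qquad \inf F\ge(1-\delta)m-\delta\sup F=(1-o(1))\theta .$$
The convex set $\{Xv:\|v\|_1\le1\}$ has support function $\|X^Ta\|_\infty$. It therefore contains the centered Euclidean ball of radius $(1-o(1))\theta$, which proves (R1).

*(R2).* Let $\omega_n$ be the Wasserstein distance between the empirical law of the pairs $(\varepsilon_i,\xi_i)$ and the law of $(\varepsilon,G)$. Second moments are finite, so there are $\delta_n\to0$ with $P(\omega_n>\delta_n)\to0$.

Condition on a value of $\boldsymbol\varepsilon$ with $W(P_{\boldsymbol\varepsilon},Q_{0,0})\le\delta_n$. This event has probability tending to one. Define
$$D(z)=\sup_{d>0}\frac{W(P_{\boldsymbol\varepsilon-dz},Q_{0,d})-\delta_n(1+d)}{d}.$$
The triangle inequality shows that $D(z)\le\|z\|_n+1$ and that $\sqrt nD$ is 1-Lipschitz. Moreover, $D(\xi)\le0$ when $\omega_n\le\delta_n$, because the map $(e,x)\mapsto e-dx$ is $(1+d)$-Lipschitz.

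Apply Lemma 1 with unit vectors $v,a$, with $\|z\|_2\le R$, and with
$$\psi(v,z,a)=-a^Tz+\theta\|v\|_1-\sqrt nD(z).$$
If $\|X\|_{\rm op}\le R$, the choice $z=Xv$ shows that the left min-max is at most $\sqrt n\min_v\{N(v)-D(Xv)\}$. The right min-max equals
$$\min_{v,z}\{\|\xi-z\|_2-\sqrt nD(z)+\zeta^Tv+\theta\|v\|_1\}\ \ge\ -\sqrt nD(\xi)-\|(|\zeta|-\theta)_+\|_2 .$$
Gaussian integration gives
$$E\|(|\zeta|-\theta)_+\|_2^2\le2pe^{-\theta^2/2}/\theta^3=2n/\theta^3 .$$
Take $c=-\sqrt n/\theta$, use Markov's inequality, let $R\to\infty$, and integrate over $\boldsymbol\varepsilon$. With probability tending to one, $D(Xv)\le N(v)+1/\theta$ for all unit $v$. Since $W$ is invariant under a common translation, this gives
$$W(P_r,Q_{t,d})\le N(w-w_*)+d/\theta+\delta_n(1+d)\qquad\text{for all }(b,w).$$
Finally, sparsity gives $\|w-w_*\|_1\le\|w\|_1-\|w_*\|_1+2\sqrt s\,d$. Thus $N(w-w_*)\le A+2\theta\sqrt{s/n}\,d$, and $\theta\sqrt{s/n}\to0$. ∎

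The remaining arguments are deterministic. To prove a uniform limit, it suffices to prove it along an arbitrary sequence of $\eta$-regular instances with $\eta\to0$, with arbitrary admissible tunings and maximizers. We call this a *regular sequence*, and we pass to subsequences when convenient.

For a law $Q$ with finite second moment, define
$$\Psi(Q)=\sup_P\Big\{\int g\,dP-W(P,Q)\Big\}.$$
Then $\Psi$ is 1-Lipschitz for $W$, and $V(t,d)=\Psi(Q_{t,d})$. Put $g_0=g$ and $g_\gamma(x)=\max_u\{g(x-u)-u^2/(2\gamma)\}$ for $\gamma>0$.

**Lemma 2** *The function $g_\gamma$ is continuous, even, and nonincreasing on $[0,\infty)$. For $\gamma>0$,*
$$\max\{g(x),\,H-x^2/(2\gamma)\}\le g_\gamma(x)\le g\big((|x|-\sqrt{2\gamma H})_+\big).\tag{4}$$
*Furthermore,*
$$\Psi(Q)=\max_{0\le\gamma\le2H}\Big\{\int g_\gamma\,dQ-\frac\gamma2\Big\},\qquad \Psi(P_z)=\max_{u\in\mathbb R^n}\Big\{\frac1n\sum_ig(z_i-u_i)-\|u\|_n\Big\}.\tag{5}$$

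**Proof:** A maximizing $u$ lies between $0$ and $x$, so
$$g_\gamma(x)=\max_{a\in[0,1]}\{g((1-a)x)-a^2x^2/(2\gamma)\}.$$
This gives the first statement. The choices $u=0$ and $u=x$ give the lower bound in (4). Since $g_\gamma\ge0$, a maximizing $u$ has $u^2\le2\gamma H$, which gives the upper bound.

For (5), write $-\sqrt{EU^2}=\sup_{\gamma>0}\{-EU^2/(2\gamma)-\gamma/2\}$ and exchange the suprema. For fixed $\gamma$, pointwise maximization makes $U$ a function of the underlying variable with law $Q$. This proves both formulas with suprema in place of maxima, since values $\gamma>2H$ give a negative objective. The first supremum is attained because the objective is continuous in $\gamma$, including at $0$ by (4). The second is attained by continuity and coercivity. ∎

**Proof of Theorem 1:** Consider an $\eta$-regular instance with $\eta\le1$. By (R2), *every* pair $(b,w)$ satisfies
$$J(b,w)=\int g\,dP_r-A-\beta_n\le V(t,d)-\beta_n+\eta(1+d).\tag{6}$$
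Also, $\max J\ge J(0,0)\ge0$.

Fix $x\in\mathbb R$ and put $z=\boldsymbol\varepsilon-x\mathbf 1$. Let $u$ attain the second maximum in (5), so that $\|u\|_n\le H-\Psi(P_z)$. Applying (R2) at $w=w_*$ gives $\Psi(P_z)\ge V(x,0)-\eta$. With $v$ from (R1),
$$J(b_*+x,w_*+v)\ge\Psi(P_z)-\eta\|u\|_n-\beta_n\ge(1+\eta)(V(x,0)-\eta)-\eta H-\beta_n .$$
The choice $t=\mu$, $U=\varepsilon-\mu$ shows that $V^*\ge H-\nu$. Taking the supremum over $x$ therefore gives
$$\max J\ \ge\ V^*-\beta_n-(\nu+2)\eta\ \ge\ H-\nu-\beta_n-(\nu+2)\eta.\tag{7}$$
Proposition 1 now proves (2), after enlarging $\eta_n$ by a constant factor. ∎

By (7), maximizers along a regular sequence satisfy
$$\Big(H-\int g\,dP_r\Big)+A\le\nu+o(1).\tag{8}$$
In particular, $A\le\nu+o(1)$. When $d$ is bounded, (R2) also gives $A\ge-o(1)$.

## B Proof of Theorems 2, 4 and 5

**Lemma 3** *Along a regular sequence, let $(b,w)$ be any pairs with $A$ bounded above and $d\to\infty$. If $\sigma\le\bar\sigma$, then $\int g\,dP_r=o(H)$.*

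**Proof:** By (R2), $W(P_r,Q_{t,d})=o(d)$. For fixed $\delta>0$, an optimal coupling and Markov's inequality give
$$P_r([-\delta d,\delta d])\le Q_{t,d}([-2\delta d,2\delta d])+o(1)\le2\delta+o(1).$$
Outside $[-\delta d,\delta d]$, we have $g/H\le\phi(\delta d/\bar\sigma)/\phi(0)\to0$. Now let $\delta\to0$. ∎

**Lemma 4** *Along a regular sequence of maximizers, suppose that $\sigma\le\bar\sigma$, $H\to\infty$, and $d$ is bounded. Then $t\to\mu$, $d\to0$ and $A\to\nu$.*

**Proof:** By (8), $\int(1-g/H)\,dP_r\to0$. For $|x|\ge\delta>0$, we have $g(x)/H\le\phi(\delta/\bar\sigma)/\phi(0)<1$. Hence $P_r$ converges weakly to the point mass at zero.

Let $R\sim P_r$ and $Z\sim Q_{t,d}$ be optimally coupled. Then $R\to0$ in probability, and
$$E(Z-R)^2\le A^2+o(1)\le\nu^2+o(1).$$
Thus $Z$ is tight, so $t$ is bounded. Along any subsequence on which $(t,d,A)\to(t_0,d_0,A_0)$, the law of $Z-R$ converges to $Q_{t_0,d_0}$. Fatou's lemma gives
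$$\nu^2+(\mu-t_0)^2+d_0^2\le A_0^2\le\nu^2 .$$
Since $A_0\ge0$, the limit is $(\mu,0,\nu)$. ∎

**Proof of Theorem 2:** We first describe the maximizers of $V$. We have $V^*>0$, because $\int Eg(\varepsilon-x)\,dx=\alpha$. By (5),
$$V(t,d)=E\,k(t+dG)-\gamma/2,\qquad k(x)=E\,g_\gamma(\varepsilon-x),$$
for some $\gamma\in[0,2H]$. The function $k$ is continuous, is positive somewhere, and vanishes at infinity by (4). Hence for $d>0$,
$$V(t,d)<\max k-\gamma/2\le V^* .$$
Also, $V$ is continuous, and $V(t,d)\le Eg_{2H}(\varepsilon-t-dG)\to0$ as $|t|\to\infty$ with $d$ bounded. By compactness,
$$d=O(1)\ \text{ and }\ V(t,d)\to V^*\quad\Longrightarrow\quad d\to0\ \text{ and }\ \operatorname{dist}(t,\arg\max V(\cdot,0))\to0.\tag{9}$$

In case (i), $\max J$ is bounded away from zero by (7). Lemma 3 then excludes $d\to\infty$ along any subsequence. Thus $d$ is bounded, and (2) and (9) give the claim.

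In case (ii), a subsequence with bounded $d$ would give $0\le V^*-\beta_n+o(1)$ in (2). Hence $d\to\infty$. Since $\max J\ge0$, Lemma 3 gives $N(w_{\mathbf z})\le\int g\,dP_r\to0$, whereas $\liminf\beta_n>0$. ∎

**Proof of Theorem 4:** Observe that $H/\beta_n=\lambda_c/\lambda$. After passing to a subsequence, either $d$ is bounded or $d\to\infty$.

If $d$ is bounded, then $0\le\max J\le H-\beta_n-A\le H-\beta_n+o(1)$. Hence $H\to\infty$ and $\limsup\lambda/\lambda_c\le1$. Lemma 4 gives $t\to\mu$ and $d\to0$.

If $d\to\infty$, Lemma 3 gives $0\le\max J\le o(H)-N(w_{\mathbf z})$. Together with (7), this implies $\limsup H/\beta_n\le1$. Therefore $\liminf\lambda/\lambda_c\ge1$ and $N(w_{\mathbf z})=o(\beta_n)$.

Each of the two stated ranges of $\lambda$ excludes one of these cases. ∎

**Proof of Theorem 5:** The condition on $\|w_{\mathbf z}\|_1$ excludes the second case above. Hence $d\to0$ and $A\to\nu$ by Lemma 4. The vector $w_{\mathbf z}-w_*$ has at most $k_{\mathbf z}+s$ nonzero entries, so
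$$A\le N(w_{\mathbf z}-w_*)\le\theta\sqrt{(k_{\mathbf z}+s)/n}\;d .$$
Thus $\theta^2(k_{\mathbf z}+s)/n\to\infty$. Since $\theta^2s/n\to0$, both claims follow. ∎

## C Proof of Theorem 3

Assumption 3 implies $\mu=\int_0^\infty a(\rho(a)-\rho(-a))\,da>0$. In this section, constants depend only on $\phi$ and $\rho$. We first exclude kernels that are very wide or very tall.

**Proposition 2** *There is a constant $K\ge1$ such that, in every $(1/K)$-regular instance, a maximizer with $|t|+d\le1/K$ has $\sigma\le K$ and $H\le K$.*

**Proof:** Otherwise there is a regular sequence of maximizers with $|t|+d\to0$ and $\max\{\sigma,H\}\to\infty$. If $\sigma$ were bounded along a subsequence, Lemma 4 would give $t\to\mu\neq0$. Hence $\sigma\to\infty$. By (R2) and (8), $A$ and $\|r\|_n$ are bounded, and $W(P_r,P_{\boldsymbol\varepsilon})\le A+o(1)$.

We first show that $\bar r\to0$. Put $c_\phi=-\phi''(0)$. By Assumption 1, for each $\delta>0$ there is $C_\delta$ with
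$$|\phi'(x)+c_\phi x|\le\delta|x|+C_\delta x^2\quad\text{almost everywhere}.$$
Shifting the intercept by $\bar r$ cannot improve the objective. Integrating the last bound, we obtain
$$0\ge\frac{\sigma^2}{n}\sum_i\Big[\phi\Big(\frac{r_i-\bar r}\sigma\Big)-\phi\Big(\frac{r_i}\sigma\Big)\Big]\ge\frac{c_\phi}{2}\bar r^2-O(\delta)-O(C_\delta/\sigma).$$
Since $\delta$ is arbitrary, $\bar r\to0$.

Let $r'$ be a permutation of $r$ with $\|\boldsymbol\varepsilon-r'\|_n=W(P_r,P_{\boldsymbol\varepsilon})$. Put $m=\bar{\boldsymbol\varepsilon}-\bar r$ and $u=\boldsymbol\varepsilon-r'-m\mathbf 1$. Then $m\to\mu$, and
$$\|u\|_n^2=\|\boldsymbol\varepsilon-r'\|_n^2-m^2\le A^2-\mu^2+o(1).$$
With $v$ from (R1), the pair $(b_*+m,w_*+v)$ has residual vector $r'$. It has the same kernel fit as the maximizer, so optimality gives $A\le N(v)\le\|u\|_n+o(1)$. Since $A\ge-o(1)$, we get $A^2\le A^2-\mu^2+o(1)$, a contradiction. ∎

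**Proof of the lower bound:** Replace $\beta$ by $\min\{\beta,1\}>0$. By (3), it suffices to show that $|t|+d\ge c\beta^{4/3}$ for every maximizer, on the event of Proposition 1 and for all large $n$. We may assume $|t|+d\le1/K$, so that $\sigma,H\le K$. By (2), uniformly over these maximizers,
$$V(t,d)\ge\max\{V^*,\beta\}-o(1).\tag{10}$$

Let $\gamma\in[0,2H]$ attain the maximum in (5) for $Q_{t,d}$, and define the effective bandwidth
$$h=\sigma+\sqrt{\gamma H}\le3K .$$
By (4), or directly if $\gamma=0$, there are constants $c_1,C_1$ such that
$$g_\gamma\ge H/2\ \text{ on }[-c_1h,c_1h],\qquad g_\gamma\le H/4\ \text{ outside }[-C_1h,C_1h],\qquad \int g_\gamma\le C_1Hh.\tag{11}$$
Put $k(x)=\int g_\gamma(a)\rho(a+x)\,da$. Then $V(t,d)=Ek(t+dG)-\gamma/2$, and
$$\|k\|_\infty+\|k''\|_\infty\le C_2Hh .$$

*Step 1: the effective bandwidth is not small.* For large $n$, (10) gives
$$\beta/2\le C_2Hh,\qquad V^*\le2C_2Hh.\tag{12}$$
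For $a\le1$, taking $t=0$ and $U=\varepsilon\mathbf 1_{\{|\varepsilon|\le a\}}$ in the definition of $V^*$ gives
$$V^*\ge c_3Ha-C_3a^{3/2}.$$
Let $a=3C_2h/c_3$. If $a\le1$, these inequalities imply $\beta/2\le C_2Hh\le C_3a^{3/2}$. If $a>1$, then $h$ is bounded below by a constant. In both cases,
$$h\ge c\beta^{2/3}.\tag{13}$$

*Step 2: this bandwidth creates a bias.* For $y\in(0,H)$, let $a(y)$ be the half-length of the interval $\{g_\gamma>y\}$. The layer-cake formula gives
$$k'(0)=\int g_\gamma\,\rho'=\int_0^H\big[\rho(a(y))-\rho(-a(y))\big]\,dy .$$
The integrand is nonnegative. By (11), $a(y)\in[c_1h,C_1h]$ for $y\in(H/4,H/2)$. Assumption 3 gives $\rho(a)-\rho(-a)\ge ca^3$ on $[0,3KC_1]$. Hence $k'(0)\ge c_4Hh^3$.

Put $x=c_4h^2/(4C_2)$, and suppose that $|t|+d\le x/2$. Since $V^*\ge k(x)-\gamma/2$, Taylor's formula gives
$$\begin{aligned}V^*-V(t,d)&\ge k(x)-Ek(t+dG)\\&\ge k'(0)(x-t)-\tfrac12C_2Hh\,(x^2+t^2+d^2)\\&\ge\tfrac12c_4Hh^3x-C_2Hh\,x^2=\tfrac14c_4Hh^3x .\end{aligned}$$
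By (12) and (13), the last expression is at least $c\beta^{11/3}$. This contradicts (10) for large $n$. Therefore $|t|+d>x/2\ge c\beta^{4/3}$. ∎

For the upper bound, write $\rho_\sigma=\rho*\phi_\sigma$.

**Lemma 5** *There is $c_0>0$ such that $V(t,d)=\alpha E\rho_\sigma(t+dG)$ whenever $\alpha\le c_0\sigma^{3/2}$. Moreover, $\|\rho_\sigma-\rho\|_\infty\le C\sigma^2$, and for small $\sigma$ all maximizers of $\rho_\sigma$ lie in $[-C\sigma^2,C\sigma^2]$.*

**Proof:** Let $\Lambda(x)=\sup_{u\ne0}|\phi(x-u)-\phi(x)|/|u|$. This is bounded by the uncentered Hardy–Littlewood maximal function of $\phi'$. Since $\phi'\in L^1\cap L^\infty\subset L^2$, the maximal theorem gives $\Lambda\in L^2$.

The variable $Z=\varepsilon-t-dG$ has density at most $\rho(0)$. By the Cauchy–Schwarz inequality,
$$E[g(Z-U)-g(Z)]\le\alpha\sigma^{-2}E[\Lambda(Z/\sigma)|U|]\le\alpha\sigma^{-3/2}\sqrt{\rho(0)}\,\|\Lambda\|_{L^2}\sqrt{EU^2}.$$
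With $c_0=(\sqrt{\rho(0)}\|\Lambda\|_{L^2})^{-1}$, the choice $U=0$ is therefore optimal.

Since $\phi$ is even, Taylor's formula gives $\|\rho_\sigma-\rho\|_\infty+\|\rho_\sigma'-\rho'\|_\infty\le C\sigma^2$. Thus a maximizer $x$ of $\rho_\sigma$ tends to $0$ with $\sigma$ and satisfies $|\rho'(x)|\le C\sigma^2$. Now use $\rho''(0)<0$. ∎

**Proof of the upper bound:** The excess risk never exceeds $\rho(0)$, so it suffices to treat small $\beta>0$. Choose $\alpha$ and $\sigma$ by
$$\alpha=c_0\sigma^{3/2}=4\beta/\rho(0).$$
By Lemma 5, $V^*\ge\alpha\rho(0)/2=2\beta$. Theorem 2(i) then gives $|t|+d\le C\sigma^2+o(1)$. By (3), the excess risk is at most $C\beta^{8/3}$ for large $n$.

This argument uses only $\limsup\beta_n\le\beta$. If $\beta_n\to0$, we apply it with $\beta=1/j$ and let $j$ increase sufficiently slowly with $n$. If $\beta_n\not\to0$, the lower bound applies along a subsequence and excludes consistency. ∎

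## D Proof of Theorem 6

Comparison with $w=0$ gives $\lambda\|w_{\mathbf z}\|^q\le\phi(0)/\sigma$. Let $I$ be the set of indices being counted, and suppose that $m=|I|\ge1$. Let $u$ agree with the residual vector on $I$ and vanish elsewhere. Choose $v$ with $Xv=u$ and $\|v\|\le\sqrt mM/\vartheta$, and put $x=\|v\|/\|w_{\mathbf z}\|$.

Adding $v$ to $w_{\mathbf z}$ sets the residuals in $I$ to zero and leaves the others unchanged. By optimality,
$$\frac{m\phi(0)}{2n\sigma}\le\lambda\|w_{\mathbf z}\|^q\big((1+x)^q-1\big)\le\frac{\phi(0)}\sigma(2x+x^2).$$
This gives $m\le6nx$ if $x\le1$, and the same inequality is trivial if $x>1$. Hence $\sqrt m\le6nM/(\vartheta\|w_{\mathbf z}\|)$.

For the second claim, suppose that $\|w_{\mathbf z}\|\ge\|w_*\|/2$, and apply the first claim with $2M$. The bound is at most $(24/25)^2<1$, so $|r_1|\le a_\phi\sigma$ or $|r_1|>2M$. In both cases,
$$|f_{\mathbf z}(x_1)-f^*(x_1)|=|M-r_1|\ge M-a_\phi\sigma .\qquad∎$$

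## E Proof of Theorem 7

Take $c_0$ from Lemma 5. The stated tuning gives $\alpha=c_0\sigma^{3/2}$, so $V^*=\alpha\max\rho_\sigma$. For small $\sigma$, we have $\max\rho_\sigma>\kappa$.

Let $x$ maximize $\rho_\sigma$. Along a regular sequence, (R2) and the Lipschitz property of $\phi_\sigma$ show that the kernel fit of $(b_*+x,w_*)$ tends to $\max\rho_\sigma$. This pair is therefore eventually feasible. A constrained maximizer exists by compactness, and it satisfies
$$J\ge V^*-\beta_n-o(1).$$
In particular, $A\le H+o(1)$.

The constraint says that $\int g\,dP_r\ge\alpha\kappa$, so Lemma 3 implies that $d$ is bounded. Inequality (6), which holds for every pair, now gives $V(t,d)\to V^*$. By (9) and Lemma 5, $|t|+d\le C\sigma^2+o(1)$. The risk bound follows from (3).

Since $A\ge-o(1)$, we also have
$$\int g\,dP_r=J+\beta_n+A\ge V^*-o(1)>\alpha\kappa .$$
Thus the constraint is inactive, and the solution is a local maximizer of the unconstrained objective.

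No step restricts $\beta_n$, and the event in Proposition 1 is common to all $s$-sparse $w_*$. The conclusion is therefore uniform in $w_*$. A diagonal choice of $\sigma_n\to0$ gives consistency. ∎
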